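\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Tight Conditional Lower Bounds for Decoding\\ Hyperderivative Reed-Solomon Codes over a Fixed Field}
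\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hyperderivative Reed-Solomon (HRS) code with $r$ evaluation points, $s$ rows and dimension $t$ has length $n=rs$ and covering radius $n-t$ in the NRT metric. Gu and Zhang decode it up to radius $(n-t)/2$ in time $O(n^3)$. We ask how far the radius and the running time can be improved together. Fix the field, any $r\geq 4$ evaluation points, a rate and a rational $0<\gamma<1$, and let $s$ grow past the characteristic. We give a randomized decoder for radius $n-t-\lceil n^{\gamma}\rceil$ that runs in time $\tO(n^{\kappa})$, where $\kappa=\max\{1,(r-1)(1-\gamma)\}$, and we prove that this exponent is optimal under the randomized Strong Exponential Time Hypothesis. In the same sense, the optimal exponent for finding a nearest codeword is $r-1$ for all $r\geq3$. We also treat the case where $s$ equals the characteristic $p$, the number of points and the field size are polynomially related to $p$, and the rate is bounded away from $0$ and $1$. There, for every small $\varepsilon>0$ and every efficiently given choice of evaluation points, decoding up to radius $n-t-n^{1-\varepsilon}$ is NP-hard under randomized reductions.
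\end{abstract}

\section{Introduction}

Throughout, $\F_q$ is a finite field of characteristic $p$. Once a code and a metric have been chosen, a decoder is judged by two quantities: the radius that it reaches and the time that it takes. This paper is about the relation between them.

\begin{definition}
An algorithm \emph{decodes a code $\cC$ up to radius $\tau$} if, given any word $\vy$ within distance $\tau$ of $\cC$, it outputs with probability at least $2/3$ a codeword within distance $\tau$ of $\vy$.
\end{definition}

Only one codeword is required. Thus a ball containing many codewords does not by itself give a lower bound on the running time.

For a Reed-Solomon code of length $n$ and dimension $t$ in the Hamming metric, the covering radius is $n-t$. Guruswami and Vardy~\cite{GV} proved that decoding up to radius $n-t-1$ is NP-hard. Gandikota, Ghazi and Grigorescu~\cite{GGG} enlarged the gap below the covering radius to order $\log n/\log\log n$, and Wan and Zhang~\cite{WZ} enlarged it to $n^{\gamma}$ for every $\gamma<1/2$. These results use specially constructed evaluation sets in fields of superpolynomial size. For full-length codes, Cheng and Wan~\cite{CW} gave a reduction from the discrete logarithm problem. For general linear codes, Stephens-Davidowitz and Vaikuntanathan~\cite{SV} obtained tight exponential lower bounds from the Strong Exponential Time Hypothesis of Impagliazzo and Paturi~\cite{IP}. We use the randomized form of this hypothesis.

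\begin{definition}
\emph{SETH} is the statement that for every $\theta<1$ there is a $w$ such that no bounded-error randomized algorithm decides the satisfiability of $w$-CNF formulas on $v$ variables in time $O(2^{\theta v})$.
\end{definition}

The Niederreiter-Rosenbloom-Tsfasman (NRT) metric on $s\times r$ matrices comes from the work of Niederreiter~\cite{Nie} and of Rosenbloom and Tsfasman~\cite{RT}. Its basic MDS codes are the Hyperderivative Reed-Solomon (HRS) codes~\cite{RT,Skr}, which record $s$ Taylor coefficients of a polynomial of degree less than $t$ at each of $r$ points. Their length is $n=rs$ and their covering radius is $n-t$~\cite{ZGZL}. Since $s$ is free, they can be arbitrarily long over a fixed field.

Nielsen~\cite{Nielsen} adapted Sudan's list decoder to these codes. Gu and Zhang~\cite{GZ}, who assume $s\leq p$, gave a Welch-Berlekamp algorithm that reaches radius $(n-t)/2$ in time $O(n^3)$. Lei, Gu and Zhang~\cite{LGZ} reach radius $n-t-\varepsilon n$ in polynomial time when $\varepsilon$ is fixed and $t/p$ is bounded. In the column Hamming metric, nearly linear time is known for a fixed $\varepsilon$, large $s$ and $p>t$~\cite{GHKS}. We know of no earlier superlinear lower bound for decoding HRS codes over a fixed field.

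In this paper we determine how far the radius and the running time in~\cite{GZ} can be improved over a fixed field. Fix $q$, any $r$ evaluation points and a rational rate $0<R<1$. Let $t=\lfloor Rn\rfloor$ and let $s\to\infty$, so that $s>p$. The notation $\tO$ hides logarithmic factors. Theorem~\ref{thm:main} states the following.
\begin{itemize}
\item If $r\geq4$ and $0<\gamma<1$ is rational, then radius $n-t-\lceil n^{\gamma}\rceil$ can be reached in randomized time $\tO(n^{\kappa})$, where
\[
\kappa=\max\{1,(r-1)(1-\gamma)\}.
\]
Under SETH it cannot be reached in time $O(n^{\kappa-\varepsilon})$ for any $\varepsilon>0$.
\item If $r\geq3$, then a nearest codeword can be found in deterministic time $\tO(n^{r-1})$. Under SETH it cannot be found in time $O(n^{r-1-\varepsilon})$ for any $\varepsilon>0$.
\end{itemize}
Thus for $r\geq4$ nearly linear time brings the radius to within $n^{1-1/(r-1)}$ of the covering radius, and under SETH to within no smaller power of $n$. With the seven points of $\F_7$, for instance, the gap is $n^{5/6}$ for time $\tO(n)$ and $n^{1/2}$ for time $\tO(n^3)$.

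The same method gives a limit inside the range $s\leq p$ of~\cite{GZ}. Suppose that $s=p$, that $r$ and $q$ are polynomially related to $p$, and that the rate is bounded away from $0$ and $1$. Theorem~\ref{thm:np} shows that, for small $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish words at distance at most $n-t-n^{1-\varepsilon}$ from words at distance more than $n-t-3r$. This holds for every efficiently given family of such codes, including the full-length codes with $r=s=q=p$. The reduction chooses only the size of the code and the received word. Neither lower bound applies to $s<p$, and in particular neither applies to ordinary Reed-Solomon codes.

All the proofs exploit the identity $(X-\alpha)^p=X^p-\alpha^p$, whose effect on list sizes can be seen in~\cite{KRSW,LGZ}. Over a fixed field, it lets us view an error locator as a tensor product indexed by the digits of the column weights. Linear conditions on the locator then become multilinear conditions on the digits, and these can express a Boolean formula with almost no loss. Borrowed tools are credited where they are used.

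Section~2 fixes notation and shows how to turn a space of polynomials into a received word. Section~3 presents the decoder, and Section~4 proves the matching lower bound. Section~5 treats the case $s=p$.

\section{Preliminaries and Notation}

\subsection{Hyperderivatives}

Write $\N=\{0,1,2,\ldots\}$. Let $\cP(k)$ be the space of polynomials in $\F_q[X]$ of degree at most $k$, with $\cP(-1)=\{0\}$. The hyperderivatives of $f$ are defined in all orders by
\[
f(X+T)=\sum_{j\geq0}\partial^{(j)}f(X)\,T^j.
\]
The order of vanishing $\nu_f(\alpha)$ is the least $j$ with $\partial^{(j)}f(\alpha)\neq0$, and $\nu_0(\alpha)=\infty$. Let $\cA=\{\alpha_1,\ldots,\alpha_r\}$ be a set of $r$ elements of $\F_q$. For $f\neq0$ and $\va\in\N^r$, put
\[
Z(f)=\sum_{i=1}^r\nu_f(\alpha_i),\qquad |\va|=\sum_{i=1}^ra_i,\qquad E_{\va}(X)=\prod_{i=1}^r(X-\alpha_i)^{a_i}.
\]
If $Q$ is a power of $q$, then $(X-\alpha_i)^Q=X^Q-\alpha_i$, and so
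\begin{equation}\label{eq:frob}
E_{Q\va}(X)=E_{\va}(X^Q).
\end{equation}

Algorithms run on a random access machine that can sample uniform elements of $\F_q$. A linear form on $\cP(k)$ is stored through its values on the monomials. Multiplication, division, Hermite interpolation and the corresponding evaluation in degree $O(n)$ take $\tO(n)$ field operations~\cite{GG}.

\subsection{The NRT Metric and Hyperderivative Reed-Solomon Codes}

A column in $\F_q^s$ has NRT-weight $s-j+1$ if its first nonzero entry is in row $j$, and weight $0$ if it is zero. A \emph{profile} is a vector in $\{0,\ldots,s\}^r$. The profile of a matrix in $\operatorname{Mat}_{s\times r}(\F_q)$ is the vector of its column weights, and its NRT-weight is their sum. We write $d_N$ for the resulting distance. Inequalities between vectors are meant coordinatewise.

For $n=rs$ and $1\leq t\leq n-2$, the HRS code and its redundancy are
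\[
\cC=\Big\{\big(\partial^{(j-1)}f(\alpha_i)\big)_{1\leq j\leq s,\,1\leq i\leq r}\;:\;f\in\cP(t-1)\Big\},\qquad \rho=n-t.
\]
Scaling the entries by nonzero multipliers is an isometry, so nothing is lost by taking all multipliers equal to $1$.

\subsection{Syndromes}

For a rational function $\varphi$, let $\res(\varphi)$ be the coefficient of $X^{-1}$ in its expansion in $\F_q((X^{-1}))$. It is zero if $\varphi$ is a polynomial. It is nonzero if $\varphi$ has exactly one finite pole and that pole is simple. We say that a fraction $\Omega/E$ with $\deg\Omega<\deg E$ \emph{represents} the linear form
\[
f\longmapsto\res(f\,\Omega/E)\qquad\text{on }\cP(\rho-1).
\]
Let $G=\prod_i(X-\alpha_i)^s$. If $H\in\cP(n-1)$ is the Hermite interpolation polynomial of a word $\vy$, then the \emph{syndrome} $\sigma_{\vy}$ is the form represented by $H/G$. The next lemma is the usual syndrome version of the Welch-Berlekamp key equation; see also the description of the dual code by residues in~\cite{LZFZH}.

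\begin{lemma}\label{lem:key}
Let $\va\in\N^r$ with $|\va|\leq\rho$, and let $\sigma$ be a linear form on $\cP(\rho-1)$.
\begin{enumerate}
\item[(1)] The form $\sigma$ vanishes on $E_{\va}\cP(\rho-1-|\va|)$ if and only if it is represented by a fraction $\Omega/E_{\va}$. In that case $\Omega$ is unique.
\item[(2)] If $\va$ is a profile and $\sigma=\sigma_{\vy}$, then these conditions hold if and only if $\vy$ differs from some codeword by a matrix of profile at most $\va$.
\item[(3)] In $\tO(n)$ field operations one can compute the syndrome of a word, a word with any prescribed syndrome, and the codeword in {\rm(2)} from $\vy$ and $\va$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The form represented by $\Omega/E_{\va}$ vanishes on the multiples of $E_{\va}$. If $\Omega\neq0$, it does not vanish on $X^{|\va|-1-\deg\Omega}$. Hence $\cP(|\va|-1)$ injects into the annihilator of $E_{\va}\cP(\rho-1-|\va|)$. Both spaces have dimension $|\va|$.

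(2) We have $\sigma_{\vy}=0$ exactly when $\deg H\leq n-\rho-1=t-1$, so the kernel of the syndrome map is $\cC$. A matrix has profile at most $\va$ exactly when its interpolation polynomial is $\Omega G/E_{\va}$ for some $\Omega\in\cP(|\va|-1)$. Its syndrome is then represented by $\Omega/E_{\va}$.

(3) The syndrome is read from the expansion of $H/G$. Given $\sigma$, put $S=\sum_{k<\rho}\sigma(X^k)X^{-k-1}$. The polynomial part of $GS$ interpolates a word with syndrome $\sigma$. The polynomial part of $E_{\va}S$ is the numerator $\Omega$ in (1), which gives the error matrix in (2).
\end{proof}

Taking $|\va|=\rho$ shows that a codeword within distance $\rho$ can always be found in $\tO(n)$ field operations. Both of our lower bounds rest on the following construction of received words.

\begin{lemma}\label{lem:plant}
Let $1\leq g_0\leq g\leq D\leq\rho$ be integers. Let $\cW$ be a subspace of $\cP(D-1)$, and let $\va^0$ be a profile with $|\va^0|=\rho-D$. Choose $\sigma$ uniformly among the forms on $\cP(\rho-1)$ that vanish on $E_{\va^0}\cW$, and let $\vy$ be a word with syndrome $\sigma$.
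\begin{enumerate}
\item[(1)] Suppose that $E_{\va}\cP(g-1)\subseteq\cW$ for some $\va\in\N^r$ such that $|\va|=D-g$ and $\va^0+\va$ is a profile. Then $d_N(\vy,\cC)\leq\rho-g$.
\item[(2)] Suppose that $Z(f)<D-g_0$ for all nonzero $f\in\cW$. Then $d_N(\vy,\cC)>\rho-g_0$, except with probability at most $(s+1)^rq^{-g_0}$.
\item[(3)] Given a uniformly random form $\sigma'$ on $\cP(D-1)$ that vanishes on $\cW$, one can sample $\vy$ in $\tO(n)$ field operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply Lemma~\ref{lem:key} to $\va^0+\va$.

(2) If $d_N(\vy,\cC)\leq\rho-g_0$, then $\sigma$ vanishes on $E_{\va}\cP(g_0-1)$ for some profile $\va$ with $|\va|=\rho-g_0$. Fix a profile of this weight. An equality $E_{\va}h=E_{\va^0}f\neq0$ gives $Z(f)\geq|\va|-|\va^0|=D-g_0$. Therefore $E_{\va}\cP(g_0-1)$ meets $E_{\va^0}\cW$ only in zero. The restriction of $\sigma$ to it is thus uniform, and vanishes with probability $q^{-g_0}$. There are at most $(s+1)^r$ profiles.

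(3) Put $S'=\sum_{k<D}\sigma'(X^k)X^{-k-1}$, choose $\Theta\in\cP(|\va^0|-1)$ uniformly, and set
\[
\sigma(f)=\res\big(f\,(\Theta+S')/E_{\va^0}\big).
\]
Then $\sigma(E_{\va^0}f)=\sigma'(f)$ for $f\in\cP(D-1)$. By Lemma~\ref{lem:key}(1), each form with this property arises from exactly one $\Theta$. So $\sigma$ has the required distribution, and Lemma~\ref{lem:key}(3) gives $\vy$.
\end{proof}

\section{A Nearest Codeword Algorithm for NRT HRS Codes}

In this section and the next, $q$ and $\cA$ are fixed, and implied constants may depend on them. Given a gap $g$, Algorithm~\ref{alg} rounds the unknown error profile up to a grid whose spacing $Q$ is of order $g$. It examines the $O((n/g)^{r-1})$ grid points together and recovers the exact profiles from the results.

\begin{algorithm}[ht]
\small
\DontPrintSemicolon
\KwIn{A word $\vy\in\operatorname{Mat}_{s\times r}(\F_q)$ and an integer $1\leq g\leq\rho$}
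\KwOut{A nearest codeword if $d_N(\vy,\cC)\leq\rho-g$, and fail otherwise}
If $g<r+2$, let $Q=1$. Otherwise let $Q$ be the largest power of $q$ with $(r+2)Q\leq g$. Put $e=\lfloor\rho/Q\rfloor-1$ and $U=\rho-Qe$.\;
For $1\leq i\leq r$ and $1\leq u\leq U$, compute the form $\tau_{i,u}(F)=\sigma_{\vy}\big((X-\alpha_i)^{u-1}F(X^Q)\big)$ on $\cP(e)$.\label{st:forms}\;
For all $i$ and all $\vb\in\N^r$ with $|\vb|=e$, compute $\lambda_i(\vb)$, the largest $u$ with $\tau_{i,u}(E_{\vb})\neq0$, or $0$ if there is none. Call $\vb$ \emph{feasible} if $\lambda_1(\vb)=0$.\label{st:levels}\;
For each feasible $\vb$ compute $\va(\vb)\in\N^r$ as follows. Given $i$ and $0\leq k\leq b_i$, let $\vb^{(k)}$ arise from $\vb$ by moving $k$ units from coordinate $i$ to the cyclically next one. Put $a_i(\vb)=Q(b_i-k)+\lambda_i(\vb^{(k)})$ for the least $k$ with $\lambda_i(\vb^{(k)})\neq0$, and $a_i(\vb)=0$ if there is no such $k$.\label{st:profile}\;
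Among the vectors $\va(\vb)$ that are profiles, choose one with $|\va(\vb)|$ minimal.\;
\If{there is none, or $|\va(\vb)|>\rho-g$}{Return fail}
Return the codeword given by Lemma~\ref{lem:key} for $\va(\vb)$.\;
\caption{Nearest codeword decoding of NRT HRS codes}\label{alg}
\end{algorithm}

We first run the algorithm on a small input.

\begin{example}
Let $q=3$, $(\alpha_1,\alpha_2,\alpha_3)=(0,1,2)$, $s=t=2$ and $g=1$. Then $\rho=4$, $Q=U=1$ and $e=3$. The word
\[
\vy=\begin{pmatrix}2&0&0\\2&1&0\end{pmatrix}
\]
has $H=(X-1)(X-2)^2$, so $H/G=X^{-3}+X^{-4}+\cdots$. Hence $\sigma_{\vy}(E_{\vb})=1-b_2-2b_3$ when $|\vb|=3$. The feasible points are $(2,1,0)$, $(1,0,2)$ and $(0,2,1)$, and Step~\ref{st:profile} gives $\va(\vb)=\vb$ for each of them. Thus $d_N(\vy,\cC)=3$, one more than the unique decoding radius, and there are three nearest codewords.
\end{example}

We now prove correctness. Note that $Q\leq U<2Q$.

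\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} returns a nearest codeword if $d_N(\vy,\cC)\leq\rho-g$, and fails otherwise.
\end{lemma}

\begin{proof}
By~\eqref{eq:frob}, a point $\vb$ is feasible exactly when $\sigma_{\vy}$ vanishes on $E_{Q\vb}\cP(U-1)$. By Lemma~\ref{lem:key}(1), a unique fraction with denominator $E_{Q\vb}$ then represents $\sigma_{\vy}$. Write it in lowest terms as $\Omega/E_{\va}$, where $\va\leq Q\vb$. We claim that $\va(\vb)=\va$.

Fix $i$ and put $\delta_k=a_i-Q(b_i-k)$. We have
\[
\tau_{i,u}(E_{\vb^{(k)}})=\res\big((X-\alpha_i)^{u-1}E_{Q\vb^{(k)}}\,\Omega/E_{\va}\big).
\]
The function on the right has no finite pole other than $\alpha_i$. It is a polynomial if $u>\delta_k$, and it has a simple pole at $\alpha_i$ if $u=\delta_k$. So $\lambda_i(\vb^{(k)})=0$ when $\delta_k\leq0$, and $\lambda_i(\vb^{(k)})=\delta_k$ when $1\leq\delta_k\leq U$. The numbers $\delta_k$ rise in steps of $Q\leq U$ from $\delta_0\leq0$ to $\delta_{b_i}=a_i$. The claim follows.

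By Lemma~\ref{lem:key}(2), each $\va(\vb)$ that is a profile yields a codeword within distance $|\va(\vb)|$. Conversely, suppose that $\vy$ differs from a codeword by a matrix of profile $\va^*$ with $|\va^*|\leq\rho-g$. Then $\sum_i\lceil a_i^*/Q\rceil\leq e$. This is clear if $Q=1$, and otherwise the sum is at most
\[
\frac{\rho-g}{Q}+r\leq\frac{\rho}{Q}-2<e.
\]
Choose $\vb$ with $|\vb|=e$ and $Q\vb\geq\va^*$. Since $\sigma_{\vy}$ is represented by a fraction with denominator $E_{\va^*}$, the point $\vb$ is feasible. Uniqueness of the fraction gives $\va(\vb)\leq\va^*$.
\end{proof}

The running time depends mainly on Step~\ref{st:levels}. The first part of the next proof is a randomized rank profile computation in the manner of Storjohann and Yang~\cite{SY}.

\begin{lemma}\label{lem:levels}
Let $e\geq1$ and let $\tau_1,\ldots,\tau_U$ be linear forms on $\cP(e)$. For $\vb\in\N^r$ with $|\vb|=e$, let $\lambda(\vb)$ be the largest $u$ with $\tau_u(E_{\vb})\neq0$, or $0$ if there is none. If $r\geq4$, the whole table of $\lambda$ can be computed in time $\tO(Ue+e^{r-1})$, with error probability at most $1/(3r)$. If $U=1$, the same bound holds deterministically for all $r\geq3$.
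\end{lemma}

\begin{proof}
In a labelled sequence of forms, call a form \emph{redundant} if it lies in the span of the later ones. A redundant form is never the last one that is nonzero on a given polynomial. So we may delete redundant forms, keeping the labels of the others. The remaining forms are linearly independent.

We first delete the redundant $\tau_u$. This is trivial if $U=1$. Otherwise let $V_u$ be the span of $\tau_u,\ldots,\tau_U$, with $V_{U+1}=0$. For uniformly random $\xi_1,\ldots,\xi_U\in\F_q$, the sums $\sum_{j\geq u}\xi_j\tau_j$ can all be computed in time $O(Ue)$, and the $u$-th sum is uniform in $V_u$. Repeat this $O(\log U)$ times. By a union bound, the following holds except with probability $1/(3r)$: whenever $u<v$ and $V_u\neq V_v$, one of the samples from $V_u$ lies outside $V_v$. Given an echelon basis of $V_v$, we can then test whether $V_u=V_v$ in time $O(e^2\log U)$. Starting from $v=U+1$, binary search finds the largest $u<v$ with $V_u\neq V_v$. We keep $\tau_u$, update the basis and continue with $v=u$. At most $e+1$ forms are kept, so the total time is $\tO(Ue+e^3)$.

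For a power of two $z$ and a point $\vc\in z\N^r$, call the box $\vc+\{0,\ldots,z-1\}^r$ \emph{active} if it contains a point $\vb$ with $|\vb|=e$. In that case $0\leq e-|\vc|<rz$. For each active box we compute the sequence of forms
\[
F\longmapsto\tau_u(E_{\vc}F)\qquad\text{on }\cP(e-|\vc|),
\]
with the redundant ones deleted. It consists of at most $rz$ forms on a space of dimension at most $rz$.

Start with $\vc=\boldsymbol{0}$ and the least power of two $z>e$. To pass to an active sub-box of side $z/2$ with corner $\vc'$, compose the stored forms with multiplication by $E_{\vc'-\vc}$, and delete redundant forms by Gaussian elimination. This takes time $O(z^3)$, or $O(z^2)$ if $U=1$. At an active box $\{\vb\}$ of side $1$, either one form remains and its label is $\lambda(\vb)$, or none remains and $\lambda(\vb)=0$.

There are at most $r(1+e/z)^{r-1}=O((e/z)^{r-1})$ active boxes of side $z$. So each of the $O(\log(2e))$ sizes costs $O(e^{r-1}z^{4-r})$, or $O(e^{r-1}z^{3-r})$ if $U=1$. Under the hypotheses this is $O(e^{r-1})$.
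\end{proof}

It remains to time the other steps. We have $e=O(n/g)$ and $U(e+1)=O(n)$. For each $i$ and each $k\leq e$, Step~\ref{st:forms} converts the values $\sigma_{\vy}(X^{Qk}X^{u})$, $u<U$, into the values $\sigma_{\vy}(X^{Qk}(X-\alpha_i)^{u})$, $u<U$. After padding $U$ to a power of $q$, the matrix of this conversion is, by~\eqref{eq:frob}, a Kronecker power of a fixed triangular $q\times q$ matrix. It can therefore be applied in time $\tO(U)$. Step~\ref{st:profile} takes time $O(e^{r-1})$, because for each $i$ it is enough to scan every line of the table in the relevant direction once. If $g=1$, then $U=1$, and failure means that the distance is exactly $\rho$. Any profile of weight $\rho$ then gives a nearest codeword. We have proved the following.

\begin{theorem}\label{thm:upper}
Fix $q$ and $\cA$. If $r\geq4$ and $1\leq g\leq\rho$, a randomized algorithm with running time $\tO(n+(n/g)^{r-1})$ finds, with probability at least $2/3$, a nearest codeword to any word within distance $\rho-g$ of $\cC$. If $r\geq3$, a deterministic algorithm finds a nearest codeword to any word in time $\tO(n^{r-1})$.
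\end{theorem}

\section{The Lower Bound over a Fixed Field}

We begin with the algebraic part of the reduction. The first lemma says that a polynomial with long gaps between its exponents can have many roots in $\cA$ only if it factors as in~\eqref{eq:frob}.

\begin{lemma}\label{lem:narrow}
Let $Q$ be a power of $q$, and let $d,e\in\N$ with $rd<Q$. Suppose that
\[
f=\sum_{u=0}^{d}X^uf_u(X^Q)\neq0,\qquad f_u\in\cP(e),\qquad Z(f)\geq Qe.
\]
Then there is a $\vb\in\N^r$ with $|\vb|=e$ such that every $f_u$ is a scalar multiple of $E_{\vb}$.
\end{lemma}

\begin{proof}
Let $b_i=\min_u\nu_{f_u}(\alpha_i)$ and $h_u=f_u/E_{\vb}$. Then $f=E_{Q\vb}\,h$ with $h=\sum_uX^uh_u(X^Q)$. For each $i$,
\[
h\equiv\sum_{u=0}^dh_u(\alpha_i)X^u\pmod{(X-\alpha_i)^Q}.
\]
The right side is nonzero and has degree at most $d<Q$. Hence $\nu_h(\alpha_i)\leq d$, and
\[
Qe\leq Z(f)\leq Q|\vb|+rd<Q(|\vb|+1).
\]
So $|\vb|\geq e$. The lemma follows, since $E_{\vb}$ divides every $f_u$ and some $f_u$ is nonzero.
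\end{proof}

Keep $Q$ and $d$ with $rd<Q$. For $m\geq1$ put $e_m=d(1+Q+\cdots+Q^{m-1})$. Let $\cT_m\subseteq\cP(e_m)$ be spanned by the monomials $X^{u_0+u_1Q+\cdots+u_{m-1}Q^{m-1}}$ with $0\leq u_j\leq d$. These monomials are distinct, so
\begin{equation}\label{eq:tensor}
F_0\otimes\cdots\otimes F_{m-1}\longmapsto\prod_{j=0}^{m-1}F_j\big(X^{Q^j}\big)
\end{equation}
defines an isomorphism from $\cP(d)^{\otimes m}$ to $\cT_m$. Let $\cF=\{E_{\vc}:\vc\in\N^r,\ |\vc|=d\}$, a set of size $\binom{d+r-1}{r-1}$.

\begin{lemma}\label{lem:digits}
The polynomials $E_{\vb}$ with $|\vb|=e_m$ that lie in $\cT_m$ are exactly the products in~\eqref{eq:tensor} with $F_0,\ldots,F_{m-1}\in\cF$.
\end{lemma}

\begin{proof}
Such products have the stated form by~\eqref{eq:frob}. For the converse we use induction on $m$, the case $m=1$ being clear. Write $E_{\vb}=\sum_{u\leq d}X^uf_u(X^Q)$ with $f_u\in\cT_{m-1}$. Since $Z(E_{\vb})=d+Qe_{m-1}$, Lemma~\ref{lem:narrow} gives $E_{\vb}=F_0(X)E_{\vb'}(X^Q)$, where $E_{\vb'}\in\cT_{m-1}$ and $|\vb'|=e_{m-1}$. The factor $F_0$ is a monic divisor of $E_{\vb}$ of degree $d$, so it lies in $\cF$. Now apply the induction hypothesis to $E_{\vb'}$.
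\end{proof}

Next we express a formula by multilinear equations. Making copies of the variables would lose a constant factor in the exponent. To avoid this, we encode the variables with the subcube batch code of Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS}.

\begin{lemma}\label{lem:multi}
For all $w\geq1$ and $\eta>0$ there is an integer $m$ with the following property. A $w$-CNF formula on $v$ variables can be converted in polynomial time into a system of polynomial equations in $m$ blocks of variables $\vx_0,\ldots,\vx_{m-1}\in\F_q^k$ such that
\begin{enumerate}
\item[(1)] every equation has degree at most one in each block;
\item[(2)] the system has a solution if and only if the formula is satisfiable;
\item[(3)] $q^{km}=O(2^{(1+\eta)v})$, with a constant depending only on $q$, $w$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=\sqrt{1+\eta}$. Choose $c\geq1$ so that $c'=\lfloor c\log_2q\rfloor$ satisfies $c\log_2q\leq\zeta c'$, and fix a surjection $\F_q^c\to\{0,1\}^{c'}$. Use it to replace each group of $c'$ Boolean variables by $c$ field variables. This gives $v'$ field variables with $q^{v'}=O(2^{\zeta v})$. A clause depends on at most $cw$ of them, so it is equivalent to one polynomial equation of degree at most $h=cw(q-1)$.

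Choose $\ell$ with $(1+1/\ell)^h\leq\zeta$, and put $m=(\ell+1)^h$ and $k=\lceil v'/\ell^h\rceil$. Then $km\leq\zeta v'+m$, which gives (3). Index the blocks by the points of $\{0,\ldots,\ell\}^h$. Place the $v'$ variables, together with dummy variables, in the blocks indexed by $\{1,\ldots,\ell\}^h$. Add the linear equations saying that the blocks on each axis-parallel line sum to zero. They define a product of parity check codes, so every assignment to the original variables extends to a solution of them.

By a \emph{punctured line at $z$} we mean an axis-parallel line through $z$, with $z$ removed. Under the added equations, a variable in block $z$ equals minus the sum of the corresponding variables on any of the $h$ punctured lines at $z$. Points on two different punctured lines at $z$ differ in two coordinates. Hence an axis-parallel line meets at most one punctured line at $z$.

Consider a monomial in a clause equation. It is a product of at most $h$ variables, possibly with repetitions. By the last paragraph we can choose greedily, for each factor, a punctured line at its block that is disjoint from those chosen before. Replace each factor by the corresponding negated sum. The result has degree at most one in each block, and its value on solutions of the added equations is unchanged. Doing this for all monomials gives (1) and (2).
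\end{proof}

We can now carry out the reduction. As in the work of Dumer, Micciancio and Sudan~\cite{DMS}, a random linear map is used to turn a large set of vectors into arbitrary assignments.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $q$, a set $\cA$ of $r\geq3$ points, rationals $0<R,\gamma<1$, and a real number $\beta$ with $1<\beta<(r-1)(1-\gamma)$. For $n=rs$ put
\[
t=\lfloor Rn\rfloor,\qquad g=\lceil n^{\gamma}\rceil,\qquad g_0=r\lceil\log_2(s+1)\rceil+4.
\]
Then no randomized algorithm with running time $O(n^{\beta})$ distinguishes, for all large $s$ and with probability at least $2/3$, the words with $d_N(\vy,\cC)\leq\rho-g$ from the words with $d_N(\vy,\cC)>\rho-g_0$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Choose $\eta>0$ with
\[
\theta:=\frac{(1+\eta)\beta}{(r-1)(1-\gamma)}<1.
\]
Fix any $w$; implied constants may now depend on $w$ as well. Take a $w$-CNF formula on $v$ variables, with $v$ large and no repeated clause, and apply Lemma~\ref{lem:multi}. Let $Q$ be the least power of $q$ for which $d=\lfloor(Q-1)/r\rfloor$ satisfies
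\[
|\cF|=\binom{d+r-1}{r-1}\geq16\,m\,q^k.
\]
Then $Q=O(q^{k/(r-1)})$, and $e:=e_m<Q^m=O(2^{(1+\eta)v/(r-1)})$.

\emph{The subspace.} Choose a uniformly random linear map $\pi:\cP(d)\to\F_q^k$. Let $P=0$ be an equation of the system. In each term of $P$, replace every variable of block $j$ by the corresponding coordinate of $\pi(F_j)$. For every block $j$ absent from the term, multiply by the coefficient of $X^d$ in $F_j$. This gives a multilinear form in $F_0,\ldots,F_{m-1}\in\cP(d)$. Through~\eqref{eq:tensor} it is a linear form $\Lambda_P$ on $\cT_m$, and
\begin{equation}\label{eq:eval}
\Lambda_P\Big(\prod_jF_j\big(X^{Q^j}\big)\Big)=P\big(\pi(F_0),\ldots,\pi(F_{m-1})\big)\qquad\text{for }F_0,\ldots,F_{m-1}\in\cF.
\end{equation}
Let $W\subseteq\cT_m$ be the common kernel of the forms $\Lambda_P$.

\emph{The received word.} Let $C$ be a large constant, and let $n=rs$ be the least multiple of $r$ with $n^{1-\gamma}\geq Ce$. Let $Q_0$ be the least power of $q$ with $Q_0\geq rg$, and put $D=Q_0e+g$. Then $D\leq4qren^{\gamma}\leq4qrn/C$. For large $C$ and $v$ we therefore have
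\[
g_0\leq g\leq D\leq\min\{\rho,\;t/r-1\}.
\]
Choose $\va^0\in\N^r$ with $|\va^0|=\rho-D$ and with entries differing by at most one. Each entry is at most $\rho/r+1=s-t/r+1\leq s-D$. So $\va^0+\va$ is a profile whenever $\va\in\N^r$ and $|\va|\leq D$. Sample $\vy$ by Lemma~\ref{lem:plant}, with
\[
\cW=\Big\{\sum_{u=0}^{g-1}X^uf_u\big(X^{Q_0}\big)\;:\;f_0,\ldots,f_{g-1}\in W\Big\}\subseteq\cP(D-1).
\]

\emph{Satisfiable formulas.} Fix a solution $\vx_0,\ldots,\vx_{m-1}$ of the system. Two distinct monic polynomials are linearly independent, so the vectors $\pi(F)$, $F\in\cF$, are uniform and pairwise independent. By Chebyshev's inequality, a given vector is missing from $\pi(\cF)$ with probability at most $q^k/|\cF|\leq1/(16m)$. Thus with probability at least $15/16$ all the $\vx_j$ lie in $\pi(\cF)$. In that case, \eqref{eq:eval} and Lemma~\ref{lem:digits} give some $E_{\vb}\in W$ with $|\vb|=e$. Then $E_{Q_0\vb}\cP(g-1)\subseteq\cW$, and $d_N(\vy,\cC)\leq\rho-g$ by Lemma~\ref{lem:plant}(1).

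\emph{Unsatisfiable formulas.} Suppose that a nonzero $f\in\cW$ has $Z(f)\geq D-g_0$. Then $Z(f)\geq Q_0e$. Since $r(g-1)<Q_0$, Lemma~\ref{lem:narrow} shows that $W$ contains some $E_{\vb}$ with $|\vb|=e$. By Lemma~\ref{lem:digits} and~\eqref{eq:eval} the system has a solution, a contradiction. So Lemma~\ref{lem:plant}(2) applies, and $d_N(\vy,\cC)>\rho-g_0$ except with probability $(s+1)^rq^{-g_0}\leq1/16$.

\emph{Running time.} Each term of an equation $P$ contributes to $\Lambda_P$ a tensor product with $(d+1)^m\leq e+1$ entries. So all the $\Lambda_P$ are computed in time $e\,v^{O(1)}$. The space $\cP(D-1)$ is the direct sum of the $g$ spaces $\{X^uF(X^{Q_0}):F\in\cT_m\}$, $u<g$, and the span of the remaining monomials. To sample a uniform form vanishing on $\cW$, take an independent random linear combination of the $\Lambda_P$ on each of these $g$ spaces, and independent random values on the remaining monomials. Hence $\vy$ is produced in time $\tO(n)\,v^{O(1)}$.

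Running the assumed algorithm on $\vy$ decides satisfiability with probability at least $\frac{15}{16}\cdot\frac23=\frac58$. The total time is $n^{\beta}v^{O(1)}\leq2^{\theta v}v^{O(1)}$. Since $\theta<1$ does not depend on $w$, this contradicts SETH.
\end{proof}

Combining the two bounds gives the main theorem.

\begin{theorem}\label{thm:main}
Fix $q$, a set $\cA\subseteq\F_q$ of $r$ points and a rational $0<R<1$. Consider the HRS codes with $n=rs$ and $t=\lfloor Rn\rfloor$ as $s\to\infty$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(1)] Let $r\geq4$, let $0<\gamma<1$ be rational, and put $\kappa=\max\{1,(r-1)(1-\gamma)\}$. The codes can be decoded up to radius $n-t-\lceil n^{\gamma}\rceil$ in randomized time $\tO(n^{\kappa})$. Under SETH, no randomized algorithm does this in time $O(n^{\kappa-\varepsilon})$.
\item[(2)] Let $r\geq3$. A nearest codeword can be found in deterministic time $\tO(n^{r-1})$. Under SETH, no bounded-error randomized algorithm does this in time $O(n^{r-1-\varepsilon})$.
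\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The output of a decoder can be checked in time $\tO(n)$. So a decoder for radius $\rho-\lceil n^{\gamma}\rceil$ distinguishes the two cases of Theorem~\ref{thm:lower}, which proves the lower bound in (1) when $\kappa>1$. When $\kappa=1$, writing the output already takes time $\Omega(n)$. An algorithm that finds a nearest codeword decodes up to every radius. Hence (2) follows from Theorem~\ref{thm:lower} with $\gamma$ small enough.
\end{proof}

\section{The NP-Hardness of Decoding When $s=p$}

We now let $r$ and $q$ grow and take $s=p$, the largest value allowed in~\cite{GZ}. Fix $0<\delta<1/2$ and $0<\varepsilon<\delta/2$. Suppose that for each large prime $p$ we are given an HRS code $\cC_p$ in characteristic $p$ with
\begin{equation}\label{eq:family}
s=p,\qquad p^{\delta}\leq r\leq q\leq p^{1/\delta},\qquad \delta\leq t/n\leq1-\delta.
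\end{equation}
In particular $p$ and $r$ are both at least $n^{\delta/2}$. We call the family \emph{efficiently given} if the field, the evaluation set and $t$ can be computed in time $p^{O(1)}$.

We reduce from Exact Cover by 3-Sets, which is NP-complete~\cite{GJ}. An instance consists of triples $T_1,\ldots,T_m$ in a universe of size $3K$, and asks whether $K$ of them cover the universe. We may assume that $1\leq K<m$ and that $m$ is large. Choose a prime $p=m^{O(1)}$ with $m\leq p^{\varepsilon/3}$, and use the code $\cC_p$. Put $L=\lceil\log_2q\rceil$ and
\[
w=\Big\lfloor\frac pm\Big\rfloor,\quad b=\Big\lfloor\frac{\delta r}{20mL}\Big\rfloor,\quad g=wb,\quad \Delta=2b(m+1),\quad e=2\Delta L,\quad D=pe+(K+1)g.
\]
Since $m\leq n^{\varepsilon/3}$ and $L=O(\log n)$, we have $w,b\geq1$ and $g=\Omega(n/(m^2\log n))$. Hence, for large $m$,
\begin{equation}\label{eq:param}
4r\leq n^{1-\varepsilon}\leq g,\qquad (K+1)w\leq p,\qquad mb+2e\leq17mbL\leq\delta r.
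\end{equation}

Choose disjoint sets of columns $I_0,I_1,\ldots,I_m$ with $|I_0|=2e$ and $|I_j|=b$ for $j\geq1$. We have $D\leq p(e+b)\leq\delta n\leq\rho$, and the other columns contain at least $(1-\delta)n\geq\rho$ entries. So there is a profile $\va^0$ supported on the other columns with $|\va^0|=\rho-D$. For $1\leq j\leq m$ let $M_j=\prod_{i\in I_j}(X-\alpha_i)^w$, a polynomial of degree $g$.

Choose, independently and uniformly, monic irreducible polynomials $\Pi_0,\Pi_1$ of degree $\Delta$ and nonzero polynomials $\Gamma_0,\Gamma_1\in\cP(\Delta-1)$. Let $\cW$ consist of those $f\in\cP(D-1)$ for which there are polynomials $\phi_0,\ldots,\phi_m$ of degree less than $(K+1)g$ satisfying
\begin{align}
&f\equiv\Gamma_0(X^p)\,\phi_0\pmod{\Pi_0(X^p)},\label{eq:c0}\\
&f\equiv\Gamma_1(X^p)\sum_{j=0}^m\phi_jX^{2pbj}\pmod{\Pi_1(X^p)},\label{eq:c1}\\
&M_j\mid\phi_j\quad\text{for }1\leq j\leq m,\label{eq:c2}\\
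&\sum_{j\geq1:\;u\in T_j}\phi_j=\phi_0\quad\text{for every element $u$ of the universe}.\label{eq:c3}
\end{align}
These conditions are linear in $(f,\phi_0,\ldots,\phi_m)$. Thus $\cW$ is a subspace, and a basis can be computed in polynomial time. Products of linear factors modulo an irreducible polynomial, which appear in the next proof, were used in decoding reductions by Cheng and Wan~\cite{CW}.

\begin{lemma}\label{lem:yes}
If an exact cover exists, then the hypothesis of Lemma~\ref{lem:plant}{\rm(1)} holds with probability at least $1/(5e^2)$.
\end{lemma}

\begin{proof}
Let $J$ index an exact cover, and put $\xi=1+\sum_{j\in J}X^{2bj}$. This is a nonzero polynomial of degree less than $\Delta$. Let $\mathcal{G}$ be the set of products $\prod_{i\in S}(X-\alpha_i^p)$ over the $e$-subsets $S$ of $I_0$. Then $|\mathcal{G}|=\binom{2e}{e}\geq2^e\geq q^{2\Delta}$. Map each $F\in\mathcal{G}$ to its pair of residues modulo $\Pi_0$ and $\Pi_1$. Both residues are nonzero, because $\Delta\geq2$.

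There are at least $q^{\Delta}/(2\Delta)$ monic irreducible polynomials of degree $\Delta$~\cite[Chapter~19]{Shoup}. At most $e/\Delta$ of them divide the difference of two distinct members of $\mathcal{G}$. So these two members have the same image with probability at most $(2e/q^{\Delta})^2$. The number $Y$ of ordered pairs in $\mathcal{G}\times\mathcal{G}$ with the same image therefore satisfies
\[
\mathbb{E}\,Y\leq|\mathcal{G}|+4e^2|\mathcal{G}|^2q^{-2\Delta}\leq5e^2|\mathcal{G}|^2q^{-2\Delta}.
\]
By the Cauchy-Schwarz inequality the image has size at least $|\mathcal{G}|^2/Y$. By Jensen's inequality its expected size is at least $q^{2\Delta}/(5e^2)$. Given $\Pi_0$ and $\Pi_1$, the pair $(\Gamma_0,\Gamma_1\xi)$ is a uniform pair of nonzero residues. So with probability at least $1/(5e^2)$ some $F\in\mathcal{G}$ satisfies
\[
F\equiv\Gamma_0\pmod{\Pi_0},\qquad F\equiv\Gamma_1\xi\pmod{\Pi_1}.
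\]

Let $M=\prod_{j\in J}M_j$. Then $F(X^p)M=E_{\va}$ for a profile $\va$ supported on $I_0\cup\cdots\cup I_m$, and $|\va|=pe+Kg=D-g$. For $h\in\cP(g-1)$, put $\phi_j=Mh$ if $j\in J\cup\{0\}$ and $\phi_j=0$ otherwise. These polynomials satisfy \eqref{eq:c0}--\eqref{eq:c3} with $f=E_{\va}h$. Hence $E_{\va}\cP(g-1)\subseteq\cW$.
\end{proof}

For the converse we use the logarithmic derivative, as in the proof of the Mason-Stothers theorem.

\begin{lemma}\label{lem:no}
If no exact cover exists, then $Z(f)<D-3r$ for every nonzero $f\in\cW$.
\end{lemma}

\begin{proof}
Suppose that $0\neq f\in\cW$ and $Z(f)\geq D-3r$, and take $\phi_0,\ldots,\phi_m$ as in the definition of $\cW$. Write $f=E_{\va}h$ with $a_i=\nu_f(\alpha_i)$, so that $\deg h<3r$. The polynomial $\Pi_0(X^p)$ has no root in $\F_q$, and its degree $p\Delta$ exceeds $3r$. Hence it does not divide $f$, and~\eqref{eq:c0} gives $\phi_0\neq0$.

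Put $\chi=h\prod_i(X-\alpha_i)$ and $\psi=\chi f'/f$. Both are polynomials of degree less than $4r$. The operator
\[
\mathcal{D}\phi=\chi\phi'-\psi\phi=\chi f\,(\phi/f)'
\]
is linear over $\F_q[X^p]$ and sends $f$ to zero. Apply it to~\eqref{eq:c1}. Since $\Gamma_1(X^p)$ is coprime to $\Pi_1(X^p)$, we get
\[
\sum_{j=0}^m(\mathcal{D}\phi_j)X^{2pbj}\equiv0\pmod{\Pi_1(X^p)}.
\]
By~\eqref{eq:param}, $\deg\mathcal{D}\phi_j<(K+1)g+4r\leq2pb$. So the summands have disjoint sets of monomials, and the sum has degree less than $2pb(m+1)=p\Delta$. It follows that $\mathcal{D}\phi_j=0$ for all $j$. A nonzero rational function with zero derivative has order divisible by $p$ at every point. Therefore, if $c_i\in\{0,\ldots,p-1\}$ is the residue of $a_i$ modulo $p$, then
\begin{equation}\label{eq:cong}
\nu_{\phi_j}(\alpha_i)\equiv c_i\pmod p\qquad\text{for all $i$ and all $j$ with }\phi_j\neq0.
\end{equation}

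Since $\phi_0\neq0$, condition~\eqref{eq:c3} shows that the triples $T_j$ with $\phi_j\neq0$ cover the universe. There is no exact cover, so we can choose a set $J$ of $K+1$ such indices. For $j\in J$, let $k_j$ be the number of $i\in I_j$ with $c_i<w$. Fix $j\in J$ for which $k=k_j$ is largest. Then
\[
\sum_{i=1}^rc_i\geq(K+1)w(b-k).
\]
By~\eqref{eq:cong}, $\nu_{\phi_j}(\alpha_i)\geq c_i$ for all $i$. At the $k$ indices counted by $k_j$, condition~\eqref{eq:c2} gives $\nu_{\phi_j}(\alpha_i)\geq w>c_i$, and hence $\nu_{\phi_j}(\alpha_i)\geq c_i+p$. Using $(K+1)w\leq p$, we conclude that
\[
\deg\phi_j\geq(K+1)w(b-k)+pk\geq(K+1)wb=(K+1)g.
\]
This contradicts the degree bound on $\phi_j$.
\end{proof}

\begin{theorem}\label{thm:np}
Fix $0<\delta<1/2$ and $0<\varepsilon<\delta/2$, and let $(\cC_p)$ be any efficiently given family of HRS codes satisfying~\eqref{eq:family}. Unless $\mathrm{NP}=\mathrm{RP}$, no bounded-error randomized polynomial time algorithm distinguishes, for all large $p$, the two cases
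\[
d_N(\vy,\cC_p)\leq n-t-n^{1-\varepsilon}\qquad\text{and}\qquad d_N(\vy,\cC_p)>n-t-3r.
\]
In particular, unless $\mathrm{NP}=\mathrm{RP}$, the family cannot be decoded up to radius $n-t-n^{1-\varepsilon}$ in polynomial time.
\end{theorem}

\begin{proof}
Construct $\cW$ as above and sample $\vy$ by Lemma~\ref{lem:plant} with $g_0=3r$. This takes randomized time $m^{O(1)}$. If an exact cover exists, then by Lemma~\ref{lem:yes} and~\eqref{eq:param} the first case occurs with probability at least $1/(5e^2)$. If not, then by Lemma~\ref{lem:no} the second case occurs except with probability $(p+1)^rq^{-3r}\leq2^{-r}$.

Suppose that a distinguishing algorithm exists, and reduce its error to $2^{-r}$ by repetition. Run it on $20e^2\leq5r^2$ words, produced by independent runs of the whole construction, and accept if it ever reports the first case. An instance with an exact cover is accepted with probability at least $1-\exp(-4)-2^{-r}$. Any other instance is accepted with probability at most $10r^2\,2^{-r}$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. A decoder gives a distinguishing algorithm, because its output can be checked.
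\end{proof}

\section{Conclusion}

For HRS codes of fixed rate with $r\geq4$ fixed evaluation points in a fixed field, we showed that decoding to within $n^{\gamma}$ of the covering radius has time exponent $\max\{1,(r-1)(1-\gamma)\}$. The upper bound is unconditional and the lower bound assumes SETH. For $s=p$ and the parameters in~\eqref{eq:family}, we showed that decoding to within $n^{1-\varepsilon}$ of the covering radius is NP-hard under randomized reductions, for every efficiently given family of evaluation sets.

Two cases are left open. For $r=3$ the lower bound holds for all $\gamma<1/2$, but we have matched it only for the nearest codeword problem. For fixed $r$ and $p>n$ the digit structure of Section~4 disappears, and we do not know whether the exponent must still grow with $r$.

\end{document}
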